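# Simulator-Free Square-Root Regret for Adversarial MDPs with Linear Action Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential decision systems often face fixed but unknown dynamics and losses that change arbitrarily between episodes. We study this problem in the Linear-Q model, where the action values of every policy are linear in $d$ known features. Transitions and one-step losses may be nonlinear, and existing regret bounds for this model need a simulator.

We propose Audit-Hedge, which uses only online trajectories and the total loss of each episode. It evaluates each policy along the least uncertain path in feature space. It learns the geometry that defines this path by auditing its own one-step predictions.

For horizon $H$ and $T$ episodes, we prove a high-probability regret bound of $\widetilde O(\sqrt{d^5H^5T})$ against an adaptive adversary. The bound does not depend on the numbers of states and actions. We then prove expected regret $\widetilde O(\mathrm{poly}(d,H)\sqrt T)$ when only the differences between action values are linear. Both rates are optimal in $T$ up to logarithms. The algorithms are not computationally efficient.

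## 1 Introduction

An agent that routes traffic or manages inventory acts in a system whose mechanics are stable while its costs drift without any reliable pattern. An adversarial Markov decision process (MDP) models this situation. The transitions are fixed, an adversary selects a loss function for each episode, and the agent competes with the best policy in hindsight.

A standard assumption for large state spaces is Linear-Q: for every loss function $\ell$ that the adversary uses and every policy $\pi$, the action values are $\phi(s,a)^\top\theta^\pi_{\ell,h}$. Regret bounds under this assumption let the learner sample transitions from arbitrary state-action pairs [1, 2]. Without such a simulator, the same papers restrict attention to linear MDPs. This leaves open whether Linear-Q alone permits sublinear regret with polynomial dependence on $d$ and $H$.

Comparison with a reference policy $\pi^0$ shows why it might. The expected total loss satisfies

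$$
J_\ell(\pi)=J_\ell(\pi^0)+\sum_{h=1}^H \mathbb E^\pi\big[\phi(s_h,a_h)-\phi(s_h,\pi^0(s_h))\big]^\top\theta^{\pi^0}_{\ell,h}. \tag{1}
$$

Thus the problem is an adversarial linear bandit whose arms are policies, although the features of the arms are unknown. Linear-Q constrains the dynamics of these features only along an unknown set of directions. Errors in other directions can grow exponentially when one-step predictions are composed. Past losses need not reveal the relevant directions, because the next loss can use a new one.

We resolve this difficulty using transitions alone. The paper makes three contributions.

(1) An evaluation procedure whose error certificates hold simultaneously for all policies in a sufficient finite class and all realizable losses. The squared certificates have a polylogarithmic sum in $T$ along the policies played.

(2) A simulator-free regret bound of $\widetilde O(\sqrt{d^5H^5T})$ for adversarial Linear-Q MDPs (Theorem 1). To our knowledge, no sublinear bound polynomial in $d$ and $H$ was known. The result also improves the $\widetilde O(\sqrt{d^7H^7T})$ bound of [3] for the smaller class of linear MDPs.

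(3) A $\sqrt T$ regret bound when only action contrasts, or advantages, are linear (Theorem 2). State values may then depend nonlinearly on the state, in a different way for each policy and episode.

## 2 Related Work

For adversarial Linear-Q MDPs with a simulator, Luo, Wei and Lee [1] obtained regret $\widetilde O(T^{2/3})$, and Dai et al. [2] improved it to $\widetilde O(\sqrt T)$. For linear MDPs without a simulator, Kong et al. [4] reduced the problem to a linear bandit over policies with estimated features. Liu, Wei and Zimmert [3] reached $\widetilde O(\sqrt T)$ by this route with an inefficient algorithm, and $\widetilde O(T^{3/4})$ with an efficient one. Their feature estimates use the linearity of the transitions. We adopt the reduction, with the optimistic exponential weights of Bartlett et al. [5].

For a fixed loss, Weisz, György and Szepesvári [6] proved that linear $Q^\pi$-realizability permits polynomial sample complexity with online access. Mhammedi [7] gave an oracle-efficient algorithm. Ke, Zhang and Wang [8] obtained efficient $\sqrt T$ regret for deterministic transitions. These methods estimate the values of one reward function across many episodes, which is not possible when losses change arbitrarily. Wang, Foster and Kakade [9] exhibited exponential error amplification for offline evaluation under the same realizability assumption.

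Modeling contrasts while leaving a baseline unrestricted is the idea behind structural nested mean models [10] and semiparametric bandits [11, 12]. Theorem 2 uses a device from the latter literature. If a fair sign chooses between two actions, twice the signed outcome is unbiased for their contrast. We use it in the form given by Kirschner and Krause [13] and by Lin, Yang and Mo [14, Appendix G].

Closest in technique are [6, 7]. They show that certain differences of values have linear backups, and they shrink an ellipsoid around the unknown parameter set when a consistency test fails. We use both ideas. The new elements are the minimum-uncertainty path, the use of its dual variables to test a changing sequence of policies without rewards, and the constructions for Theorem 2.

## 3 Problem Setting

### 3.1 Adversarial MDP and Regret

The state space has finite layers $\mathcal S_1,\dots,\mathcal S_H$ of arbitrary size, and the action set is finite. The initial distribution and transitions are fixed and unknown. Policies are deterministic and Markov. For a loss function $\ell$ with values in $[0,1]$, write $Q^\pi_\ell$ for the action-value function and $J_\ell(\pi)$ for the expected total loss.

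Before episode $t$, the adversary chooses $\ell_t$, knowing all earlier episodes. The learner draws a policy $\pi_t$ and runs it from the initial distribution. It observes the visited states and the single number $Y_t=\sum_h\ell_t(s_{t,h},a_{t,h})$. With $J_t:=J_{\ell_t}$, the regret is

$$
R(T):=\sum_{t=1}^TJ_t(\pi_t)-\min_\pi\sum_{t=1}^TJ_t(\pi).
$$

We use the performance-difference identity [15],

$$
J_\ell(\pi)-J_\ell(\pi')=\sum_{h=1}^H\mathbb E^\pi\big[Q_\ell^{\pi'}(s_h,a_h)-Q_\ell^{\pi'}(s_h,\pi'(s_h))\big]. \tag{2}
$$

### 3.2 Realizability

The learner knows features $\phi(s,a)\in\mathbb R^d$ of norm at most one. We abbreviate $\phi(s,\pi):=\phi(s,\pi(s))$.

**Assumption 1 (Linear-Q with a baseline).** For each loss $\ell=\ell_t$ there are a function $f_\ell$ and vectors $\theta^\pi_{\ell,h}$ of norm at most $\sqrt dH$ such that, for all $\pi$, $h$, $s\in\mathcal S_h$ and $a$,

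$$
Q_\ell^\pi(s,a)=f_\ell(s)+\phi(s,a)^\top\theta^\pi_{\ell,h}.
$$

The case $f_\ell=0$ is the Linear-Q model of [1, 2].

**Assumption 2 (Linear contrasts).** The same representation holds with a baseline $f^\pi_\ell(s)$ that may depend on $\pi$.

Assumption 2 is strictly weaker. For example, it holds for linear losses when states follow an arbitrary uncontrolled Markov chain.

We call a loss function *realizable* if it satisfies the assumption in force, whether or not the adversary uses it. We fix its parameters so that $\theta^\pi_{\ell,h}$ depends only on the rules of $\pi$ after layer $h$, as the action values do.

Throughout, $D:=1+dH$ and $\iota:=\log(8dHT/\delta)$. The letter $C$ and the notation $O(\cdot)$ refer to universal constants.

### 3.3 A Finite Policy Class

Let $\mathcal N$ be a $1/T$-net of the ball of radius $\sqrt dH$, with $\log|\mathcal N|\le d\iota$. Let $\Pi$ contain the policies that play $\arg\min_a\phi(s,a)^\top v_h$ on layer $h$, for $v_1,\dots,v_H\in\mathcal N$, with fixed tie-breaking. This class is closed under exchanging layer rules, and $\log|\Pi|\le dH\iota$. Fix any $\pi^0\in\Pi$.

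Under either assumption, the average loss $T^{-1}\sum_t\ell_t$ is realizable. Rounding the parameters of its optimal policy to $\mathcal N$ gives a policy whose actions are $2/T$-optimal at every state. By (2), $R(T)$ exceeds the regret against $\Pi$ by at most $2H$.

## 4 Algorithm

Audit-Hedge fits one-step predictions, converts them into policy features with error certificates, and passes these to a linear bandit. This section gives the version for Assumption 1.

### 4.1 One-Step Regression

The observed path of episode $t$ is $X_{t,0}=X_0:=e_1$ and $X_{t,h}:=\phi(s_{t,h},a_{t,h})$. For $1\le h\le H$, define

$$
\Lambda_{t,h-1}:=I+\sum_{i<t}X_{i,h-1}X_{i,h-1}^\top,\qquad
M^\pi_{t,h}:=\sum_{i<t}\phi(s_{i,h},\pi)X_{i,h-1}^\top\Lambda_{t,h-1}^{-1}. \tag{3}
$$

### 4.2 The Least Uncertain Path

The algorithm also maintains matrices $N_{t,h}\succeq I$. A vector with small $N_{t,h}^{-1}$-norm is certified to have little effect on every realizable value difference. With $z_0:=X_0$, set

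$$
b_t(\pi)^2:=\min_{z_1,\dots,z_{H-1}}\ \sum_{h=0}^{H-1}\|z_h\|^2_{\Lambda_{t,h}^{-1}}+\sum_{h=1}^{H-1}\|M^\pi_{t,h}z_{h-1}-z_h\|^2_{N_{t,h}^{-1}}. \tag{4}
$$

The path may therefore leave the regression predictions in harmless directions in order to stay near the data. Its unique minimizer gives the policy feature

$$
\hat x_t(\pi):=\Big(1,\ \big((M^\pi_{t,h}-M^{\pi^0}_{t,h})z_{h-1}\big)_{h=1}^H\Big)\in\mathbb R^D. \tag{5}
$$

For a radius $\Gamma\ge H$, the bandit receives

$$
\varepsilon_t(\pi):=\min\{1,\Gamma b_t(\pi)/H\},\qquad x_t(\pi):=\hat x_t(\pi)\mathbf 1\{\varepsilon_t(\pi)<1\}. \tag{6}
$$

### 4.3 The Audit

A single prediction residual is too noisy to identify a harmless direction, and residuals from different policies can cancel. The audit aligns them using the minimizer of (4). Initially $N_h=I$, $S_h=0$ and $n_h=1$.

**Algorithm 1: Audit after episode $t$.** Let $z$ minimize (4) for $\pi_t$, and let $\rho_t:=\min\{1,b_t(\pi_t)^{-2}\}$. For $h=1,\dots,H-1$:

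1. Compute
$$U_{t,h}:=M^{\pi_t}_{t,h}X_{t,h-1}-X_{t,h},\qquad \omega_{t,h}:=\rho_tN_{t,h}^{-1/2}(M^{\pi_t}_{t,h}z_{h-1}-z_h).$$
2. Update $S_h\gets S_h+U_{t,h}\omega_{t,h}^\top$ and $n_h\gets n_h+\|\omega_{t,h}\|^2$.
3. If $\|N_h^{-1/2}S_h\|_F^2\ge n_h$, set $N_h\gets N_h+S_hS_h^\top/n_h$ and reset $S_h\gets0$, $n_h\gets1$. This ends a *phase* of layer $h$.

### 4.4 Exponential Weights With Small Support

The bandit runs in blocks and uses few distinct policies in each block. Only Theorem 2 needs this property.

Given a distribution $q$ on $\Pi$, Carathéodory's theorem supplies a distribution $\tilde q$ with the same expectations of $x$, $xx^\top$ and $\varepsilon^2$, supported on at most $D(D+3)/2+2$ policies.

The Kiefer–Wolfowitz theorem [16] supplies a design $\lambda$ on at most $D(D+1)/2$ policies. Its second-moment matrix $\Sigma_\lambda$ has the span of all features as its range and satisfies $\|x(\pi)\|^2_{\Sigma_\lambda^+}\le D$ for all $\pi$, where $+$ denotes the pseudoinverse. The two supports together contain at most $3D^2$ policies.

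**Algorithm 2: Audit-Hedge.** The inputs are $\Gamma$ and $\eta\le1/(16D)$. Set $\gamma:=8\eta D$ and let $q$ be uniform on $\Pi$. Repeat the following block.

1. For the current $(x,\varepsilon)$, choose $\tilde q$ and $\lambda$. Set $G\equiv0$.
2. In each episode $t$, let
$$q_t:=\tilde q\cdot\big(1-4\eta(G-\langle q,G\rangle)\big),\quad p_t:=(1-\gamma)q_t+\gamma\lambda,\quad \Sigma_t:=\mathbb E_{p_t}[xx^\top].$$
Play $\pi_t\sim p_t$. For every $\pi$, add $\hat L_t(\pi):=x(\pi)^\top\Sigma_t^+x(\pi_t)Y_t/H$ to $G(\pi)$. Run the audit and then update the regression.
3. End the block once $\eta\|G\|_\infty>1/16$, or its length $n$ reaches $\lfloor1/(4\eta)\rfloor$, or $(x,\varepsilon)$ changes.
4. Let $\Sigma$ be the first $\Sigma_t$ of the block and put $B(\pi):=\varepsilon(\pi)+8\eta\|x(\pi)\|^2_{\Sigma^+}$. Replace $q$ by the normalization of $q\,e^{-\eta(G-nB)}$.

Since $G$ is linear in $x$, each $q_t$ has total mass one. Step 3 ensures $\tilde q/2\le q_t\le3\tilde q/2$.

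## 5 Theoretical Analysis

The analysis uses three lemmas stated in Appendix A and one telescoping identity. For any matrices $M_h$ and vectors $z_h,w_h$,

$$
z_0^\top w_0-(M_Hz_{H-1})^\top w_H=\sum_{h=0}^{H-1}z_h^\top(w_h-M_{h+1}^\top w_{h+1})+\sum_{h=1}^{H-1}(M_hz_{h-1}-z_h)^\top w_h. \tag{7}
$$

Applied to true value parameters, (7) shows that the certificates are valid. Applied to the dual variables of (4), it shows that they are small along the policies played.

### 5.1 Regret Under Linear-Q

**Theorem 1 (Regret).** Under Assumption 1, run Algorithm 2 with $\Gamma=CdH^{3/2}\iota$ for a sufficiently large $C$ and with $\eta=\sqrt{d^3H\iota^3/T}$. With probability at least $1-\delta$,

$$
R(T)=O\big(\sqrt{d^5H^5\iota^3\,T}\big).
$$

If this $\eta$ exceeds $1/(16D)$, the bound follows from $R(T)\le HT$ and the learner may play arbitrarily. The model contains two-armed bandits, so the exponent of $T$ cannot be improved [17].

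*Proof.* All evaluation bounds below hold simultaneously for every realizable $\ell$, which we omit from the notation. We divide $\delta$ among the concentration events. This changes only universal constants.

Put $\theta_0^\pi:=J(\pi)e_1$. Let $\mathbb E_{t,h}$ condition on earlier episodes, on $\pi_t$, and on the first $h$ state-action pairs of episode $t$. Subtracting the Bellman equations of $\pi,\pi'\in\Pi$ cancels the one-step loss and the baselines:

$$
X_{t,h-1}^\top(\theta^\pi_{h-1}-\theta^{\pi'}_{h-1})=\mathbb E_{t,h-1}\big[\phi(s_{t,h},\pi)^\top\theta_h^\pi-\phi(s_{t,h},\pi')^\top\theta_h^{\pi'}\big]. \tag{8}
$$

The quantity in brackets is a difference of two values, so it lies in $[-H,H]$.

Let $\nu_i\in\mathbb R^{2d}$ be $(\phi(s_{i,h},\pi),-\phi(s_{i,h},\pi'))$ minus its conditional mean, and write $w':=\theta^\pi_{h-1}-\theta^{\pi'}_{h-1}$. By (3) and (8),

$$
M_{t,h}^{\pi\top}\theta_h^\pi-M_{t,h}^{\pi'\top}\theta_h^{\pi'}-w'=\Lambda_{t,h-1}^{-1}\Big(\sum_{i<t}X_{i,h-1}\,\nu_i^\top(\theta^\pi_h,\theta_h^{\pi'})-w'\Big).
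$$

The vector $\nu_i$ depends on $\pi,\pi'$ only through their layer-$h$ rules. Apply Lemma A.1(b) to each layer and each of the at most $|\mathcal N|^2$ pairs of rules, with $\mathcal W$ the set of corresponding parameter pairs. Since $\|w'\|\le2\sqrt dH$, we obtain, for all $t,h,\pi,\pi'$,

$$
\big\|M_{t,h}^{\pi\top}\theta_h^\pi-M_{t,h}^{\pi'\top}\theta_h^{\pi'}-(\theta^\pi_{h-1}-\theta^{\pi'}_{h-1})\big\|_{\Lambda_{t,h-1}}\le\beta:=CH\sqrt{d\iota}. \tag{9}
$$

We next show that the audit keeps value differences small in the $N$-norm. Fix $1\le h<H$ and $w=\theta_h^\pi-\theta_h^{\pi^0}$. Replace the layer-$h$ rules of both $\pi$ and $\pi^0$ by that of $\pi_t$. This leaves their layer-$h$ parameters unchanged. Applied to the modified pair, (8) and (9) give a vector $w_t'$ with

$$
\mathbb E_{t,h-1}[X_{t,h}]^\top w=X_{t,h-1}^\top w'_t,\qquad \|M_{t,h}^{\pi_t\top}w-w_t'\|_{\Lambda_{t,h-1}}\le\beta.
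$$

Consequently,

$$
U_{t,h}^\top w=X_{t,h-1}^\top(M_{t,h}^{\pi_t\top}w-w_t')+(\mathbb E_{t,h-1}X_{t,h}-X_{t,h})^\top w.
$$

By the elliptical potential bound, the squares of the first term sum to at most $2\beta^2d\iota$. The second term is a martingale difference bounded by $2H$. The weight $\omega_{t,h}$ has norm at most one and is determined before the trajectory is generated. Lemma A.1(b) therefore supplies the hypothesis of Lemma A.2(c), uniformly in $w$, with $\kappa^2=O(dH^2\iota)$. Since $\|M^\pi_{t,h}\|\le T$, each layer has $m=O(d\iota)$ phases. Thus

$$
\|\theta_h^\pi-\theta_h^{\pi^0}\|^2_{N_{t,h}}=O(d^2H^2\iota^2). \tag{10}
$$

Now fix $t$ and $\pi$, and let $z$ minimize (4). Put $w_h:=\theta_h^\pi-\theta_h^{\pi^0}$, so $w_H=0$ and $z_0^\top w_0=J(\pi)-J(\pi^0)$. By (9),

$$
w_h-M_{t,h+1}^{\pi\top}w_{h+1}=(M^\pi_{t,h+1}-M^{\pi^0}_{t,h+1})^\top\theta^{\pi^0}_{h+1}+\Delta_h,\qquad\|\Delta_h\|_{\Lambda_{t,h}}\le\beta.
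$$

With $\vartheta:=(J(\pi^0),\theta_1^{\pi^0},\dots,\theta_H^{\pi^0})$, identity (7) becomes

$$
J(\pi)-\hat x_t(\pi)^\top\vartheta=\sum_{h=0}^{H-1}z_h^\top\Delta_h+\sum_{h=1}^{H-1}(M^\pi_{t,h}z_{h-1}-z_h)^\top w_h.
$$

Cauchy–Schwarz, (4) and (10) give

$$
|J(\pi)-\hat x_t(\pi)^\top\vartheta|\le\Gamma b_t(\pi). \tag{11}
$$

Since $J(\pi)/H\in[0,1]$, the truncation (6) satisfies $|J(\pi)/H-x_t(\pi)^\top\vartheta/H|\le\varepsilon_t(\pi)$.

It remains to sum the certificates. In the notation of Lemma A.2, Cauchy–Schwarz and the elliptical potential bound give $\Phi_0\le\sqrt{2dH\iota\,\Phi}$. Part (b) of that lemma then yields $\Phi=O(d^2H\iota)$, so

$$
\sum_t\varepsilon_t(\pi_t)^2\le(\Gamma/H)^2\Phi=O(d^4H^2\iota^3).
$$

Lemma A.3(a) and Section 3.3 give $R(T)=O(d^4H^3\iota^3/\eta+\eta dH^2T)$. Substituting $\eta$ proves the theorem. ∎

### 5.2 Robustness to Policy-Dependent Baselines

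Under Assumption 2, the baselines no longer cancel in (8). A Bellman equation survives only in expectation over whole trajectories, so regression on the features of a single trajectory is biased.

**Theorem 2 (Linear contrasts).** Under Assumption 2, Algorithm 2 with the estimator and parameters of Appendix C, taking $\delta=1/T$, satisfies

$$
\mathbb E R(T)=O\big(d^{9/2}H^8\iota^5\sqrt T\big).
$$

The small supports of Section 4.4 imply that the expected number of distinct policies played is $\widetilde O(\mathrm{poly}(d,H)\sqrt T)$. The learner can therefore afford a few randomized probes for each new policy, which give a crude estimate of the one-step maps. It can also average the trajectories of each policy, which gives a crude estimate of its mean features. A doubly robust regression combines the two so that its bias is the product of their errors. Appendix C contains the proof.

## 6 Conclusion

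Adversarial Linear-Q MDPs admit square-root regret without a simulator, even against an adaptive adversary and with only total-loss feedback. Linearity of action contrasts suffices for the same rate in $T$.

The algorithms enumerate a policy class of size $\exp(\widetilde O(dH))$. We do not obtain a polynomial-time implementation, and we do not claim that the exponents of $d$ and $H$ are optimal. Both questions remain open.

# Appendix

Appendix A states the lemmas shared by both theorems, and Appendix B proves them. Appendix C proves Theorem 2.

## A Concentration, Audit and Bandit Lemmas

We use two results of [18]. Let $u_j\in\mathbb R^r$ have norm at most one, and put $A_n:=I+\sum_{j\le n}u_ju_j^\top$.

- The *elliptical potential bound* is $\sum_{j\le n}\|u_j\|^2_{A_{j-1}^{-1}}\le2r\log(1+n)$.
- Suppose the $u_j$ are predictable and the $\zeta_j$ are martingale differences bounded by $\tau$. The *self-normalized bound* states that, with probability at least $1-\delta$, for all $n$,
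$$\Big\|\sum_{j\le n}u_j\zeta_j\Big\|^2_{A_n^{-1}}\le\tau^2\big(r\log(1+n)+2\log(1/\delta)\big).$$

Below, $\mathbb E_j$ denotes conditional expectation just before step $j$.

**Lemma A.1 (Concentration).**

(a) For a finite adapted sequence $Z_j\le1$, with probability at least $1-\delta$,
$$\sum_jZ_j\le\sum_j(\mathbb E_jZ_j+\mathbb E_jZ_j^2)+\log(1/\delta).$$
If $Z_j\in[0,1]$, each of the following holds with that probability:
$$\sum_jZ_j\le2\sum_j\mathbb E_jZ_j+\log(1/\delta),\qquad\sum_j\mathbb E_jZ_j\le2\sum_jZ_j+4\log(1/\delta).$$

(b) Let $u_1,\dots,u_n\in\mathbb R^r$ be predictable with norm at most one. Let $\nu_j$ be vector martingale differences of dimension at most $2r$, and let $\mathcal W$ be a deterministic set. Suppose $\|\nu_j\|,\|w\|\le K$ and $|\nu_j^\top w|\le\tau$ for all $w\in\mathcal W$, where $K,\tau\ge1$. With probability at least $1-\delta$, for every interval $\mathcal I$ and every $w\in\mathcal W$,
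$$\Big\|\sum_{j\in\mathcal I}u_j\,\nu_j^\top w\Big\|^2_{(I+\sum_{\mathcal I}u_ju_j^\top)^{-1}}\le C\tau^2\big(r\log(2Kn)+\log(1/\delta)\big).$$

**Lemma A.2 (Audit).** Run (4) and Algorithm 1 in dimension $r$ with any inputs satisfying $\Lambda_{t,h}\succeq I$, $\|M^\pi_{t,h}\|\le K$, $\|X_{t,h}\|\le1$ and $X_{t,0}=X_0$. Let $z_t$ be the minimizer for $\pi_t$, and define
$$\Phi:=\sum_t\min\{1,b_t(\pi_t)^2\},\qquad\Phi_0:=\sum_t\rho_t\sum_{h=0}^{H-1}X_{t,h}^\top\Lambda_{t,h}^{-1}z_{t,h}.$$
The following statements hold deterministically.

(a) Each layer has at most $m:=1+r\log_2(1+T(K+1)^2)$ phases.

(b) $\Phi\le2\Phi_0+8Hrm$.

(c) Suppose $U_{t,h}^\top w=\alpha_t+\zeta_t$ and, for every interval $\mathcal I$,
$$\Big\|\sum_{t\in\mathcal I}\omega_{t,h}\zeta_t\Big\|_{(I+\sum_{\mathcal I}\omega_{t,h}\omega_{t,h}^\top)^{-1}}\le\kappa.$$
Then $\|w\|_{N_h}^2\le\|w\|^2+2\sum_t\alpha_t^2+2m\kappa^2$ at all times.

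**Lemma A.3 (Bandit with approximate features).** Let $L_t:=J_t/H$, and let $x_t$ and $\varepsilon_t\in[0,1]$ be determined before $\pi_t$ is drawn. Let $\mathcal V$ be the event that for each $t$ some vector $\vartheta_t$ satisfies $|L_t(\pi)-x_t(\pi)^\top\vartheta_t|\le\varepsilon_t(\pi)$ for all $\pi\in\Pi$. Put
$$E:=\sum_t\varepsilon_t(\pi_t)^2+\log(|\Pi|/\delta).$$
On $\mathcal V$, outside an event of probability $2\delta$, Algorithm 2 satisfies the following.

(a) For every $\pi\in\Pi$, $\sum_t(L_t(\pi_t)-L_t(\pi))\le18E/\eta+70\eta DT$.

(b) The number of blocks is at most the number of changes of $(x_t,\varepsilon_t)$ plus $O(1+E+\eta T)+\Xi$, where $\Xi\ge0$ and $\mathbb E\,\Xi\le256\eta DT$.

## B Proofs of the Lemmas

*Proof of Lemma A.1.* For $z\le1$ we have $e^z\le1+z+z^2$. Hence $\exp\sum_j(Z_j-\mathbb E_jZ_j-\mathbb E_jZ_j^2)$ is a supermartingale, and Markov's inequality gives the first claim. Applying it to $Z_j$ and to $-Z_j/2$ gives the other two claims of (a).

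For (b), take a $1/(Kn)$-net contained in $\mathcal W$, of size at most $(1+2K^2n)^{2r}$. Apply the self-normalized bound to each net point and each left endpoint of $\mathcal I$. Replacing $w$ by its nearest net point changes the norm by at most one. ∎

*Proof of Lemma A.2.* Ending a phase multiplies $\det N_h$ by at least $1+\|N_h^{-1/2}S_h\|_F^2/n_h\ge2$. By Cauchy–Schwarz, it adds at most the sum of $\|U_{t,h}\|^2$ over the phase to the trace. Since $\|U_{t,h}\|\le K+1$, we always have $\det N_h\le(1+T(K+1)^2)^r$. This proves (a).

For (b), fix an episode and omit $t$ and $\pi_t$. Define
$$y_h:=N_h^{-1}(M_hz_{h-1}-z_h)\quad(1\le h<H),\qquad y_H:=0,\qquad y_0:=\Lambda_0^{-1}z_0+M_1^\top y_1.$$
The first-order conditions of (4) and the definition of $y_0$ give
$$y_h-M_{h+1}^\top y_{h+1}=\Lambda_h^{-1}z_h\qquad(0\le h<H).$$
Apply (7) with $w=y$, first along the path $z$ and then along the observed path $X$. Both start at $X_0$, so

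$$
b^2=X_0^\top y_0=\sum_{h=0}^{H-1}X_h^\top\Lambda_h^{-1}z_h+\sum_{h=1}^{H-1}U_h^\top y_h.
$$

Multiplying by $\rho$ and summing over episodes gives

$$
\Phi=\Phi_0+\sum_{t,h}\rho_tU_{t,h}^\top y_{t,h}. \tag{B.1}
$$

Each term of the last sum is at most $3$. Indeed,
$$U_h^\top y_h=X_{h-1}^\top y_{h-1}-X_{h-1}^\top\Lambda_{h-1}^{-1}z_{h-1}-X_h^\top y_h.$$
For $h\ge1$ we have $\|y_h\|\le\|y_h\|_{N_h}\le b$. So each term on the right has absolute value at most $b$, except that $X_0^\top y_0=b^2$. Both $\rho b$ and $\rho b^2$ are at most one.

Consider one phase, without the episode that triggers its end. Its contribution to (B.1) is $\operatorname{tr}(N_h^{-1/2}S_h)$ for an accumulator that has not triggered the test. This is at most $\sqrt r\|N_h^{-1/2}S_h\|_F\le\sqrt{rn_h}$.

There are at most $Hm$ phases. Their values of $n_h$ sum to at most $Hm+\Phi$, because $\sum_h\|\omega_{t,h}\|^2\le\rho_t^2b_t(\pi_t)^2\le\min\{1,b_t(\pi_t)^2\}$. Therefore
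$$\Phi\le\Phi_0+\sqrt{rHm(Hm+\Phi)}+3Hm.$$
Using $\sqrt{ab}\le(a+b)/2$ and rearranging proves (b).

For (c), a completed phase $\mathcal I$ adds $\|S_h^\top w\|^2/n_h$ to $\|w\|^2_{N_h}$, where $S_h^\top w=\sum_{\mathcal I}\omega_{t,h}(\alpha_t+\zeta_t)$. Apply Cauchy–Schwarz to the $\alpha_t$ part, and use $I+\sum_{\mathcal I}\omega_{t,h}\omega_{t,h}^\top\preceq n_hI$ for the $\zeta_t$ part. The increment is at most $2\sum_{\mathcal I}\alpha_t^2+2\kappa^2$. Summing over phases proves (c). ∎

*Proof of Lemma A.3.* Let $\mathbb E_t$ condition on the past and on $\ell_t$. Write $v_t(\pi):=\|x_t(\pi)\|^2_{\Sigma_t^+}$ and $\bar\varepsilon_t^2:=\langle p_t,\varepsilon_t^2\rangle$. The symbols $q,\tilde q,\Sigma,B$ refer to the block containing $t$.

The design gives $v_t,|\hat L_t|\le D/\gamma=1/(8\eta)$. We also have $p_t\ge q_t/2\ge\tilde q/4$, $\Sigma_t\succeq\Sigma/2$, $\langle p_t,v_t\rangle\le D$ and $\mathbb E_t\hat L_t(\pi)^2\le v_t(\pi)$.

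At the end of a block, $\eta\|G\|_\infty\le3/16$ and $\eta nB\le1/2$. Apply $e^z\le1+z+z^2$ to $z=-\eta(G-\langle q,G\rangle)+\eta nB$. This gives
$$\log\big\langle q,e^{-\eta(G-nB)}\big\rangle\le-\eta\langle q,G\rangle+2\eta^2\operatorname{Var}_q(G)+2\eta n\langle q,B\rangle.$$
Each $\hat L_t$ is linear in $x$, and $\tilde q$ matches the first two moments of $q$. Summing within the block therefore gives
$$
\begin{aligned}
\sum_t\langle q_t,\hat L_t\rangle&=\langle q,G\rangle-4\eta\sum_{i<t}\operatorname{Cov}_q(\hat L_i,\hat L_t)\\
&=\langle q,G\rangle-2\eta\operatorname{Var}_q(G)+2\eta\sum_t\operatorname{Var}_q(\hat L_t).
\end{aligned}
$$
The terms in $\operatorname{Var}_q(G)$ cancel when these relations are combined. Telescoping the weights over blocks yields, for every $\pi$,

$$
0\le\frac{\log|\Pi|}{\eta}+\sum_t\Big[\hat L_t(\pi)-\langle q_t,\hat L_t\rangle+2\eta\langle\tilde q,\hat L_t^2\rangle-B(\pi)+2\langle q,B\rangle\Big]. \tag{B.2}
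$$

The estimator reproduces the linear part of $L_t$ in expectation. On $\mathcal V$, Cauchy–Schwarz bounds the remainder:

$$
|\mathbb E_t\hat L_t(\pi)-L_t(\pi)|\le\varepsilon_t(\pi)+\sqrt{v_t(\pi)}\,\bar\varepsilon_t\le\varepsilon_t(\pi)+\eta v_t(\pi)+\frac{\bar\varepsilon_t^2}{4\eta}. \tag{B.3}
$$

Define
$$Z_t:=\eta\big[\hat L_t(\pi)-\langle q_t,\hat L_t\rangle+2\eta\langle\tilde q,\hat L_t^2\rangle+L_t(\pi_t)\big].$$
Then $|Z_t|\le\eta(|\hat L_t(\pi)|+\frac32\langle q_t,|\hat L_t|\rangle+1)\le1$, so $\mathbb E_tZ_t^2\le\eta^2(3v_t(\pi)+17D)$. By (B.3) and $\langle p_t-q_t,L_t\rangle\le\gamma$,
$$\eta^{-1}\mathbb E_tZ_t\le L_t(\pi)+\varepsilon_t(\pi)+\eta v_t(\pi)+2\bar\varepsilon_t+\frac{\bar\varepsilon_t^2}{2\eta}+18\eta D.$$
Moreover, $\varepsilon_t+4\eta v_t\le B$, and moment matching gives $\langle q,B\rangle\le2\bar\varepsilon_t+16\eta D$.

Apply Lemma A.1(a) to $Z_t$ with a union bound over $\Pi$, and insert the result in (B.2). Since $6\bar\varepsilon_t\le3\eta+3\bar\varepsilon_t^2/\eta$, we obtain
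$$\sum_t(L_t(\pi_t)-L_t(\pi))\le\frac{2\log(|\Pi|/\delta)+4\sum_t\bar\varepsilon_t^2}{\eta}+70\eta DT.$$
A second application of Lemma A.1(a) gives $\sum_t\bar\varepsilon_t^2\le2\sum_t\varepsilon_t(\pi_t)^2+4\log(1/\delta)$. This proves (a).

For (b), at most $8\eta T$ blocks reach the length limit. For a block $\mathcal I$, let $\chi_{\mathcal I}$ be the sum over the block of the vectors $\Sigma_t^+x(\pi_t)Y_t/H$ minus their conditional means. Then
$$G(\pi)=\sum_{t\in\mathcal I}\mathbb E_t\hat L_t(\pi)+x(\pi)^\top\chi_{\mathcal I},\qquad|x(\pi)^\top\chi_{\mathcal I}|^2\le\frac{\|\chi_{\mathcal I}\|_\Sigma^2}{8\eta}.$$
By (B.3), $\|\mathbb E_t\hat L_t\|_\infty\le3+\bar\varepsilon_t^2/\eta$. A block with $\eta\|G\|_\infty>1/16$ must therefore satisfy
$$32\sum_{t\in\mathcal I}(3\eta+\bar\varepsilon_t^2)+128\eta\|\chi_{\mathcal I}\|_\Sigma^2>1.$$
Set $\Xi:=128\eta\sum_{\mathcal I}\|\chi_{\mathcal I}\|^2_\Sigma$. Whether an episode starts a block is predictable, so the cross terms in these squared norms have mean zero. Each diagonal term has mean at most $2D$, because $\Sigma\preceq2\Sigma_t$. Thus $\mathbb E\,\Xi\le256\eta DT$, and summing over blocks proves (b). ∎

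## C Proof of Theorem 2

### C.1 Trajectory Features

Put $c:=\sqrt{1+4H}$ and $\psi(s,a):=\phi(s,a)-\phi(s,\pi^0)$. In this appendix, the observed path is
$$X_h:=c^{-1}\big(1,\psi(s_1,a_1),\dots,\psi(s_h,a_h),0,\dots,0\big)\in\mathbb R^D.$$
Let $X_h^{\pi'}$ be the same vector with $a_h$ replaced by $\pi'(s_h)$.

Let $\pi[h]$ follow $\pi^0$ through layer $h$ and $\pi$ afterward. For a realizable loss, define
$$W_h^\pi:=c\big(J(\pi[h]),\theta_1^{\pi[h]},\dots,\theta_h^{\pi[h]},0,\dots,0\big).$$
All these vectors satisfy $\|X\|\le1$, $\|W\|\le cH\sqrt D$ and $|X^\top W|\le2H^2$. Also, $X_0^\top W_0^\pi=J(\pi)$, and $W_H:=W_H^\pi$ does not depend on $\pi$.

By (2), $\mathbb E^{\bar\pi}[X_h]^\top W_h^\pi$ is the value of following $\bar\pi$ through layer $h$ and $\pi$ afterward.

Let $\pi''$ be $\pi$ with its layer-$h$ rule replaced by that of $\pi'$. We call $(W,W'):=(W_h^\pi,W_{h-1}^{\pi''})$ a *pair for $(h,\pi')$*. Every such pair satisfies

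$$
\mathbb E^{\bar\pi}[X_h^{\pi'}]^\top W=\mathbb E^{\bar\pi}[X_{h-1}]^\top W'\qquad\text{for every }\bar\pi, \tag{C.1}
$$

because both sides are the value of the same policy. Statements about all pairs range over $\pi,\pi'\in\Pi$, all layers and all realizable losses.

### C.2 Probes and the Corrected Regression

Call the episodes of Algorithm 2 *regular*, and index only these by $t$. Immediately after the first regular use of a policy $\bar\pi$, run one probe for each $k=0,\dots,H-1$.

Probe $0$ follows $\pi^0$. Its regressor is $\Psi:=X_0$, and its response for $(h,\pi')$ is $X_h^{\pi'}$.

Probe $k\ge1$ follows $\bar\pi$ until it reaches $s_k$ and draws a fair sign $\sigma$. It plays $\bar\pi(s_k)$ if $\sigma=1$ and $\pi^0(s_k)$ otherwise, and then follows $\pi^0$. Its regressor is $\Psi:=X_k^{\bar\pi}-X_{k-1}$. Its response for $(h,\pi')$, where $h>k$, is $2\sigma X_h^{\pi'}$.

For each pair with $h>k$, conditionally on the history before the sign is drawn, or before the episode when $k=0$,

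$$
\mathbb E[\text{response}]^\top W=\Psi^\top W'. \tag{C.2}
$$

For $k=0$, this is (C.1) with $\bar\pi=\pi^0$. For $k\ge1$, the left side is the difference between the conditional means of $X_h^{\pi'\top}W$ under the two actions. Only coordinate blocks $k$ and $h$ contribute, and block $k$ contributes $\psi(s_k,\bar\pi)^\top\theta_k^{\pi[h]}$.

The policies $\pi''[h-1]$ and $\pi[h]$ differ only on layer $h$. Hence
$$\mathbb E^{\pi^0}\big[\psi(s_h,\pi')^\top\theta_h^{\pi[h]}\mid s_k,a_k=a\big]=Q^{\pi''[h-1]}(s_k,a)-Q^{\pi[h]}(s_k,a).$$
Block $h$ therefore contributes $\psi(s_k,\bar\pi)^\top(\theta_k^{\pi''[h-1]}-\theta_k^{\pi[h]})$. Adding the two contributions proves (C.2).

Summing over probes with $k<h$ completed before episode $t$, define the pilot estimator
$$V_{t,h-1}:=I+\sum\Psi\Psi^\top,\qquad\widetilde M^{\pi'}_{t,h}:=\sum(\text{response})\,\Psi^\top V_{t,h-1}^{-1}.$$
Let $\bar X_{t,h}$ be the average of $X_{i,h}$ over earlier regular episodes with $\pi_i=\pi_t$, and zero if there are none. Write $\mu_{t,h}:=\mathbb E^{\pi_t}[X_h]$. The corrected regression is
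$$
\begin{aligned}
\xi^{\pi'}_{t,h}&:=X^{\pi'}_{t,h}-\widetilde M^{\pi'}_{t,h}(X_{t,h-1}-\bar X_{t,h-1}),\\
\Lambda^\circ_{t,h-1}&:=V_{t,h-1}+\sum_{i<t}\bar X_{i,h-1}\bar X_{i,h-1}^\top,\\
M^{\circ,\pi'}_{t,h}&:=\Big(\widetilde M^{\pi'}_{t,h}V_{t,h-1}+\sum_{i<t}\xi^{\pi'}_{i,h}\bar X_{i,h-1}^\top\Big)(\Lambda^\circ_{t,h-1})^{-1}.
\end{aligned}
$$

Program (4) and the audit use stored copies $(M,\Lambda)$ of $(M^\circ,\Lambda^\circ)$. Refresh all copies before a regular episode whenever $\det\Lambda_h^\circ>2\det\Lambda_h$ for some $h$, as in the rarely switching scheme of [18]. Then $\Lambda_{t,h}\preceq\Lambda_{t,h}^\circ\preceq2\Lambda_{t,h}$, and there are $O(HD\iota)$ refreshes.

Replace (5) by $\hat x_t(\pi):=M^\pi_{t,H}z_{H-1}$. With a sufficiently large $C$, set
$$\Gamma:=CH^{5/2}D^2\iota^{7/2},\qquad E_0:=H^4D^6\iota^{10},\qquad\eta:=\sqrt{E_0/(HD^3T)}.$$
If $T<256HD^3E_0$, the theorem follows from $R(T)\le HT$ and the learner may play arbitrarily. Otherwise $\eta\le1/(16D)$.

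For the analysis, continue the interaction with zero losses until $T$ regular episodes and their probes are complete. This adds no regret. All matrices above have norms polynomial in $T$ and $H$, so Lemma A.2 applies with $m=O(D\iota)$. The concentration events below have total failure probability $O(\delta)$.

### C.3 Estimation Bounds

By (C.2), the pilot is a correctly specified ridge regression with noise bounded by $O(H^2)$. Lemma A.1(b), with a union bound over layers and layer rules, gives for all $t$ and all pairs

$$
\|\widetilde M_{t,h}^{\pi'\top}W-W'\|_{V_{t,h-1}}\le\beta_0:=CH^2\sqrt{D\iota}. \tag{C.3}
$$

We next prove

$$
\sum_t\|\bar X_{t,h}-\mu_{t,h}\|^2_{V_{t,h}^{-1}}=O(D\iota^3)\qquad(0\le h<H). \tag{C.4}
$$

Fix $h$. Let the $i$th distinct policy first appear in episode $t_i$, and put $g_i:=\mathbb E^{\pi_{t_i}}\|X_h\|^2_{V_{t_i,h}^{-1}}$.

The matrix $V_{t_i,h}$ is block diagonal. The regressor $\Psi_k$ of probe $k$ has the same law as block $k$ of a regular trajectory of this policy. Thus $g_i$ is the conditional mean of $\sum_{k\le h}\|\Psi_k\|^2_{V_{t_i,h}^{-1}}\in[0,1]$. The elliptical potential bound in each block, followed by Lemma A.1(a), gives $\sum_ig_i=O(D\iota)$.

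Generate regular episodes by giving each policy an independent list of $T$ i.i.d. trajectories, read in order. Let $\bar X^{(j)}$ be the average of $X_h$ over the first $j$ entries for $\pi_{t_i}$, with $\bar X^{(0)}=0$. Define
$$\Omega_i:=\sum_{j=0}^{T-1}\|\bar X^{(j)}-\mu_{t_i,h}\|^2_{V_{t_i,h}^{-1}}.$$
Since $V_{t,h}$ is nondecreasing, the left side of (C.4) is at most $\sum_i\Omega_i$.

Condition on the history through the selection of $\pi_{t_i}$ and on the complete lists of earlier policies. The new list is still i.i.d., so the conditional mean of $\Omega_i$ is at most $(2+\log T)g_i$.

An average of $j$ independent centered Hilbert-space vectors of norm at most $2$ has norm above $u$ with probability at most $2e^{-ju^2/8}$ [19]. A union bound therefore gives $\Omega_i\le C\iota^2$ for all $i$. Apply Lemma A.1(a) to $\min\{1,\Omega_i/(C\iota^2)\}$ in the filtration just described. It yields $\sum_i\Omega_i=O(\iota\sum_ig_i+\iota^3)$, proving (C.4).

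We now analyze the corrected regression. Omitting layer and policy indices where they are clear,
$$\xi_t^\top W-\bar X_{t,h-1}^\top W'=\big(X_{t,h}^{\pi'\top}W-X_{t,h-1}^\top W'\big)-(X_{t,h-1}-\bar X_{t,h-1})^\top(\widetilde M_t^\top W-W').$$
Given the past and $\pi_t$, the first parenthesis has mean zero by (C.1). By (C.3), the whole expression is bounded by $O(\beta_0)$, and its conditional mean $\alpha_t$ satisfies
$$|\alpha_t|\le\beta_0\|\mu_{t,h-1}-\bar X_{t,h-1}\|_{V_{t,h-1}^{-1}}.$$
The normal equations read
$$\Lambda_t^\circ(M_t^{\circ\top}W-W')=V_t(\widetilde M_t^\top W-W')+\sum_{i<t}\bar X_{i,h-1}\big(\xi_i^\top W-\bar X_{i,h-1}^\top W'\big).$$
Measure the right side in the $(\Lambda_t^\circ)^{-1}$-norm. The first term is at most $\beta_0$. The conditional means contribute at most $(\sum_i\alpha_i^2)^{1/2}$, which is $O(\beta_0\sqrt{D\iota^3})$ by (C.4).

The centered terms contribute $O(\beta_0\sqrt{D\iota})$ by Lemma A.1(b), again with a union bound over layers and layer rules. To apply that lemma, take $\nu_i$ to be $\xi_i$ minus its conditional mean, and set it to zero whenever (C.3) fails at time $i$. This is a predictable condition.

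The stored matrices are earlier values of the running ones. Hence, for all $t$ and all pairs,

$$
\|M_{t,h}^{\pi'\top}W-W'\|_{\Lambda_{t,h-1}}\le\beta:=CH^2D\iota^2. \tag{C.5}
$$

The elliptical potential bound and (C.4) also give

$$
\sum_t\|\mu_{t,h}\|^2_{\Lambda_{t,h}^{-1}}\le4\sum_t\|\bar X_{t,h}\|^2_{(\Lambda^\circ_{t,h})^{-1}}+4\sum_t\|\mu_{t,h}-\bar X_{t,h}\|^2_{V_{t,h}^{-1}}=O(D\iota^3). \tag{C.6}
$$

### C.4 Certificates and Regret

Fix $W=W_h^\pi$, and let $(W,W_t')$ be its pair for $(h,\pi_t)$. Since $X_{t,h}=X_{t,h}^{\pi_t}$,
$$U_{t,h}^\top W=X_{t,h-1}^\top(M_{t,h}^{\pi_t\top}W-W_t')+\big(X_{t,h-1}^\top W_t'-X_{t,h}^\top W\big).$$
By (C.1) and (C.5), this is bounded by $O(\beta)$. Its mean given the past and $\pi_t$ has absolute value at most $\beta\|\mu_{t,h-1}\|_{\Lambda_{t,h-1}^{-1}}$.

Apply Lemma A.1(b) to the centered vectors $U_{t,h}$, setting them to zero whenever the predictable bound (C.5) fails. This gives $\kappa^2=O(\beta^2D\iota)$ in Lemma A.2(c), uniformly in $W$. Together with (C.6), it follows that
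$$\|W_h^\pi\|^2_{N_{t,h}}=O(\beta^2D^2\iota^3).$$

The vectors $(W_h^\pi,W_{h-1}^\pi)$ form a pair for $(h,\pi)$. Applying (7) with $w_h=W_h^\pi$, followed by (C.5) and Cauchy–Schwarz, gives
$$|J(\pi)-\hat x_t(\pi)^\top W_H|\le\Gamma b_t(\pi).$$
Thus the event $\mathcal V$ of Lemma A.3 holds.

To bound $\Phi_0$, split each $X_{t,h}$ into $\mu_{t,h}$ and a centered part. By (C.6), the means contribute $O(\sqrt{HD\iota^3\Phi})$. The centered parts give martingale differences bounded by the predictable quantities $2\sqrt H\min\{1,b_t(\pi_t)\}$. Lemma A.1(a), applied after division by $32H$, bounds their sum by $\Phi/8+32H\iota$.

Lemma A.2(b) now yields $\Phi=O(HD^2\iota^3)$. Hence the quantity $E$ of Lemma A.3 satisfies
$$E\le(\Gamma/H)^2\Phi+\log(|\Pi|/\delta)=O(E_0).$$

The features and tolerances change only at refreshes and at the ends of audit phases, which happens $O(HD\iota)$ times. By Lemma A.3(b), there are at most $O(E_0+\eta T)+\Xi$ blocks. Each block introduces at most $3D^2$ policies. Each new policy requires $H$ probes, and each probe incurs regret at most $H$.

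Add the regret of the probes to the bound of Lemma A.3(a). The policy net and the failure events contribute $O(H)$, since $\delta=1/T$. Therefore
$$\mathbb ER(T)=O\Big(\frac{HE_0}{\eta}+\eta H^2D^3T+H^2D^2E_0\Big)=O\big(H\sqrt{E_0HD^3T}\big),$$
where the last step uses $T\ge256HD^3E_0$. Substituting $E_0$ and $D\le2dH$ proves Theorem 2. ∎
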